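# A Short Proof of the Dominance Hierarchy for Startup Costs in Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knueven, Ostrowski, and Watson ordered six formulations of time-dependent startup costs in unit commitment by their linear programming relaxations. They showed that their matching formulation gives the same bound as a perfect extended formulation. We give a short, self-contained proof of the whole hierarchy, including its two equalities. As in the original, startup costs are non-negative and non-decreasing in the time offline, and we take each generator's initial state as given. The idea is to read a matching arc as a deadline for restarting. One pass through the horizon then turns any rational feasible point into schedules of no greater average cost. The same pass shows that the single-generator matching relaxation, without dispatch constraints, has an integer optimal solution.

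## 1 Nomenclature

We omit the generator index.

### 1.1 Indices and Sets

| | |
|---|---|
| $t\in\mathcal T$ | Periods $1,\dots,T$. |
| $s,k$ | Startup categories $1,\dots,S$, with $S$ the coldest. |

### 1.2 Parameters

| | |
|---|---|
| $UT,\ DT$ | Minimum up and down times, positive integers. |
| $\underline T^s,\ \overline T^s$ | Category $s$ applies after $d$ periods offline if $\underline T^s\le d<\overline T^s$. Here $\underline T^1=DT$, $\overline T^s=\underline T^{s+1}$ for $s<S$, and $\overline T^S=\infty$. |
| $TC$ | Time offline until the generator is cold, $TC=\underline T^S$. |
| $c^s$ | Cost of a startup in category $s$. |
| $\sigma(d)$ | Saving over a cold start: $c^S-c^s$ for $\underline T^s\le d<\overline T^s$. |
| $t_0$ | Time of the last switch before the horizon, $t_0\le0$. |

### 1.3 Variables

| | |
|---|---|
| $u(t),\ v(t),\ w(t)$ | Commitment, startup, and shutdown variables. |
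| $\delta^s(t)$ | Startup in category $s$. |
| $x(a,b)$ | Arc from a shutdown at $a$ to a startup at $b$. |
| $y(a,b)$ | Arc from a startup at $a$ to a shutdown at $b$. |

## 2 Introduction

The unit commitment problem (UC) asks when to run each thermal generator so that demand is met at least cost. A generator that has been off longer costs more to restart. How this cost is modeled affects the linear programming (LP) bound available to a solver.

A model using only commitment variables appears in [3, 9] and is strengthened in [13]. Indicators for startup categories are used in [8], and a network flow formulation with quadratically many variables is given in [10]. Related polyhedral results cover minimum up and down times [12], summed startup costs [2], and interval-dependent startups [11].

Knueven, Ostrowski, and Watson [7] introduced a matching formulation and a three-binary formulation, and proved

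$$z_{1bin}\le z_{1bin^*}\le z_{3bin}=z_{STI}\le z_{Match}=z_{EF}$$

for non-negative, non-decreasing startup costs. The inequalities are their Theorem 1. The equalities are their Theorem 2, and the only earlier proof of them that we know is in the supplement to [7]. There the first equality comes from an inductive Fourier–Motzkin elimination. The second starts from a decomposition theorem for optimal solutions, imported from the companion to [6] (Theorem 7). It continues with a variant of a theorem of Baum and Trotter [1], a correspondence among the vertices of three integer or integer-optimal polytopes, and a pivoting argument.

Here we replace the first argument by one identity and the second, imported theorem included, by one counting lemma. The lemma treats an arc $(a,b)$ as a promise to restart *no later than* $b$. Such promises can always be kept, and keeping one early never costs more. So the lemma applies to feasible points whether or not they are optimal, and it needs no exchange argument. From polyhedral theory we use only the basic facts about vertices of a rational polytope.

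Several ingredients are borrowed. Scaling a fractional point and splitting it among identical generators is the approach of [1, 6, 7]. The companion to [6] is the closest earlier work; we know its theorem only as described in [7]. Serving due items first is a simple form of the earliest-due-date rule [5]. The greedy choice for the first equality is Dantzig's solution of the continuous knapsack problem [4]. The three remaining inequalities are proved essentially as in [7, 13].

Sections 3 and 4 set out the base model and the six formulations. Section 5 contains the proofs. Section 6 discusses an example, and Section 7 concludes.

## 3 Unit Commitment Formulation

In the LP relaxation, each generator satisfies the constraints of [12] for all $t\in\mathcal T$:

$$u(t)-u(t-1)=v(t)-w(t),\qquad v(t),\,w(t)\ge0, \tag{1a}$$

$$\sum_{i=t-UT+1}^{t}v(i)\le u(t), \tag{1b}$$

$$\sum_{i=t-DT+1}^{t}w(i)\le 1-u(t). \tag{1c}$$

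Call this polytope $\Pi$. The constraints already imply $0\le u,v,w\le1$.

The initial state is left implicit in [7], so we spell it out. The values $u(t)$ for $t\le0$ are given 0–1 constants, with last switch at $t_0$. We record that switch by $v(t_0)=u(0)$ and $w(t_0)=1-u(0)$. All other $v(t)$ and $w(t)$ with $t\le0$ are zero.

In [7], (1b) is printed only for $t\ge UT$ and (1c) only for $t\ge DT$, where $UT,DT\le T$. This is the case in which $t_0$ lies far in the past. Indeed, (1b) for $t\le UT$ then reads $\sum_{i=1}^t w(i)\le u(0)$ by (1a), so it follows from the constraint at $t=UT$. The same holds for (1c).

A *schedule* is an on/off sequence that continues the given history and obeys the minimum up and down times. Its last run may be cut short by the horizon. Every schedule gives a 0–1 point of $\Pi$.

The rest of the UC model covers demand, reserves, ramping, and production cost. It may be any linear program in $u,v,w$ and further variables, provided it does not involve the auxiliary variables of Section 4. Startup costs are added to its objective, which is minimized.

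## 4 Startup Cost Formulations

For each formulation $F$ and each $(u,v,w)\in\Pi$, let $C_F(u,v,w)$ be the least total startup cost that the relaxation of $F$ allows. Let $z_F$ be the LP value of the full UC model using $F$. For $k<S$, write

$$U^k(t)=\sum_{i=\underline T^k+1}^{\overline T^k}u(t-i),\qquad W^k(t)=\sum_{i=\underline T^k}^{\overline T^k-1}w(t-i).$$

### 4.1 One and Three Binary Formulations (1-bin, 1-bin\*, 3-bin)

These formulations charge $\max\{0,B_F^1(t),\dots,B_F^S(t)\}$ in period $t$, where

$$B^s_{1bin}(t)=c^s\Big(u(t)-\sum_{i=1}^{\underline T^s}u(t-i)\Big), \tag{2a}$$

$$B^s_{1bin^*}(t)=c^s\Big(u(t)-\sum_{i=1}^{DT}u(t-i)\Big)-\sum_{k<s}(c^s-c^k)\,U^k(t), \tag{2b}$$

$$B^s_{3bin}(t)=c^s\,v(t)-\sum_{k<s}(c^s-c^k)\,W^k(t). \tag{2c}$$

### 4.2 Startup Type Indicator Formulation (STI)

The charge in period $t$ is $\sum_s c^s\delta^s(t)$, where $\delta\ge0$ and

$$\sum_{s}\delta^s(t)=v(t),\qquad \delta^s(t)\le W^s(t)\quad(s<S). \tag{3}$$

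### 4.3 Extended Formulation (EF)

Arcs run from $a\in\{t_0\}\cup\mathcal T$ to $b\in\mathcal T\cup\{\infty\}$, so $t_0$ and $\infty$ are the source and sink of a unit flow. There is a variable $x(a,b)\ge0$ when $b-a\ge DT$, and a variable $y(a,b)\ge0$ when $b-a\ge UT$. The constraints are

$$\sum_b x(a,b)=w(a),\qquad \sum_b y(a,b)=v(a)\qquad \forall a\in\{t_0\}\cup\mathcal T, \tag{4a}$$

$$\sum_a x(a,t)=v(t),\qquad \sum_a y(a,t)=w(t),\qquad \sum_{a\le t<b}y(a,b)=u(t)\qquad\forall t\in\mathcal T. \tag{4b}$$

The total charge is $\sum_{t\in\mathcal T}\sum_a\big(c^S-\sigma(t-a)\big)x(a,t)$. The off and on intervals of a schedule give a 0–1 solution of (4), whose charge is the true startup cost of the schedule.

### 4.4 Matching Formulation (Match)

There is a variable $x(a,b)\ge0$ for each arc in

$$A=\{(a,b): a\in\{t_0\}\cup\mathcal T,\ b\in\mathcal T,\ DT\le b-a<TC\}.$$

The constraints are

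$$\sum_b x(a,b)\le w(a)\qquad\forall a\in\{t_0\}\cup\mathcal T, \tag{5a}$$

$$\sum_a x(a,t)\le v(t)\qquad\forall t\in\mathcal T. \tag{5b}$$

Let $\Pi_M$ be the polytope of points $\xi=(u,v,w,x)$ satisfying (1) and (5). The total charge is

$$M(\xi)=c^S\sum_{t\in\mathcal T}v(t)-\sum_{(a,b)\in A}\sigma(b-a)\,x(a,b). \tag{6}$$

## 5 Dominance Hierarchy of Startup Cost Formulations

Throughout this section we assume, as in [7], that

$$0\le c^1\le\dots\le c^S. \tag{7}$$

Thus $\sigma$ is non-negative and non-increasing, and $\sigma(d)=0$ for $d\ge TC$.

**Theorem 1** (Theorems 1 and 2 of [7]). *Under (7), at every point of $\Pi$,*

$$C_{1bin}\le C_{1bin^*}\le C_{3bin}=C_{STI}\le C_{Match}=C_{EF}.$$

*Consequently, if every generator satisfies (7),*

$$z_{1bin}\le z_{1bin^*}\le z_{3bin}=z_{STI}\le z_{Match}=z_{EF}.$$

The main step is the following lemma.

**Lemma 1.** *Assume (7). Let $\xi=(u,v,w,x)\in\Pi_M$, and let $N$ be a positive integer with $N\xi$ integral. Then there are $N$ schedules with average $(u,v,w)$ and average startup cost at most $M(\xi)$.*

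*Proof.* Run $N$ copies of the generator, each with the given history. Of the $Nw(a)$ copies that shut down at time $a$, including $a=t_0$, give $Nx(a,b)$ the *deadline* $b$, for each arc $(a,b)\in A$. By (5a), no copy needs more than one deadline. A copy keeps its deadline until it restarts. For $t=1,\dots,T$:

1. Shut down $Nw(t)$ copies that have been on for at least $UT$ periods.
2. Start $Nv(t)$ copies that have been off for at least $DT$ periods, including all those whose deadline is $t$.

Suppose this has been done through period $t-1$. By (1a), $Nu(t-1)$ copies are on. Discarding those that switched too recently leaves at least

$$N\Big(u(t-1)-\sum_{i=t-UT+1}^{t-1}v(i)\Big)\ge Nw(t)\qquad\text{and}\qquad N\Big(1-u(t-1)-\sum_{i=t-DT+1}^{t-1}w(i)\Big)\ge Nv(t)$$

copies eligible for steps 1 and 2, respectively. These two inequalities are (1b) and (1c), rewritten using (1a). By (5b), at most $Nv(t)$ copies have deadline $t$. All of them are eligible, because every arc has length at least $DT$. So both steps can be carried out, and we obtain $N$ schedules with average $(u,v,w)$.

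A copy that shuts down at $a$ with deadline $b$ restarts by time $b$, so that startup saves at least $\sigma(b-a)$. Every other startup saves at least $0$. By (6), the total startup cost is at most $NM(\xi)$. □

*Proof of Theorem 1.* The other variables and constraints of the UC model do not depend on $F$, so it suffices to compare the functions $C_F$.

**$C_{Match}=C_{EF}$:** Restricting a solution of (4) to the arcs in $A$ gives a solution of (5). The charge is unchanged, by (4b) and because $\sigma(d)=0$ for $d\ge TC$.

Conversely, we show that each $\xi\in\Pi_M$ yields a solution of (4) with the same $(u,v,w)$ and charge at most $M(\xi)$. This property is preserved by convex combinations, so we may assume that $\xi$ is a vertex, and hence rational. Apply Lemma 1 and average the EF solutions of the $N$ schedules.

**$C_{STI}\le C_{EF}$:** Given a solution of (4), let $\delta^s(t)$ be the sum of $x(a,t)$ over all $a$ with $\underline T^s\le t-a<\overline T^s$. Then (3) holds, since $\sum_a x(a,t)=v(t)$ and $x(a,t)\le w(a)$. The charge is unchanged.

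**$C_{3bin}=C_{STI}$:** Fix $t$ and drop it from the notation. For any $\delta$ satisfying (3) and any $s$,

$$\sum_k c^k\delta^k-B^s_{3bin}=\sum_{k<s}(c^s-c^k)(W^k-\delta^k)+\sum_{k>s}(c^k-c^s)\,\delta^k\ \ge\ 0. \tag{8}$$

Now distribute $v$ greedily: fill $\delta^1,\delta^2,\dots$ in order, each up to its bound, with $\delta^S$ unbounded. If the filling stops in category $s$, then $\delta^k=W^k$ for $k<s$ and $\delta^k=0$ for $k>s$, so (8) is tight. The least STI charge is therefore $\max_sB^s_{3bin}$. This is the 3-bin charge, because $B^1_{3bin}=c^1v\ge0$.

**$C_{1bin^*}\le C_{3bin}$:** We have $w(i)\le u(i-1)$ for every $i\le T$. For $i\in\mathcal T$ this follows from (1a) and $v(i)\le u(i)$, and for $i\le0$ it holds by definition. Hence $W^k(t)\le U^k(t)$. Also $v(t)\ge u(t)-u(t-1)\ge u(t)-\sum_{i=1}^{DT}u(t-i)$. So (2c) is at least (2b), term by term.

**$C_{1bin}\le C_{1bin^*}$:** Subtracting (2a) from (2b) leaves $\sum_{k<s}c^kU^k(t)\ge0$. □

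This completes the proof of the hierarchy. The supplement to [7] also proves, as its Theorem 1, that Match is integer optimal for a single generator. We did not need that result, but it follows from the same construction.

**Theorem 2.** *Assume (7), let $\ell$ be any linear function of $(u,v,w)$, and minimize $\ell+M$ over $\Pi_M$. Then some optimal solution is integer. If also $c^s<c^S$ for all $s<S$, then every optimal vertex is integer.*

*Proof.* Apply Lemma 1 to an optimal vertex $\xi$. In step 2, once the copies with deadline $t$ are taken, prefer copies with no deadline. Let $\xi_j\in\Pi_M$ be the 0–1 point of the $j$th schedule, with $x$ marking its off intervals that lie in $A$. Then $M(\xi_j)$ is the true startup cost of that schedule. The average objective value of the $\xi_j$ is at most that of $\xi$. So every $\xi_j$ is optimal, and the cost estimate in Lemma 1 is tight.

Now suppose $c^s<c^S$ for all $s<S$. By tightness, a copy that restarts without a deadline saves nothing, so it has been off for at least $TC$ periods.

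We claim that no copy restarts before its deadline. Otherwise, choose an early restart whose deadline $b$ is largest, say a shutdown at $a$ followed by a restart at $t<b$. By (5b), fewer than $Nv(b)$ copies still hold deadline $b$ at time $b$. So some copy starts at $b$ without that deadline. By the choice of $b$ it has no deadline at all, and so it has been off since time $b-TC<a$ or earlier. It was therefore eligible at time $t$ and was passed over, contrary to our preference rule.

Thus each arc $(a,b)\in A$ occurs exactly $Nx(a,b)$ times as an off interval, and $\xi=\frac1N\sum_j\xi_j$. Since $\xi$ is a vertex, $\xi=\xi_1$. □

The supplement allows any negative arc coefficients that are non-decreasing in $b-a$. Theorem 2 covers these by taking one category for each arc length, choosing $c^S$ large, and compensating in $\ell$.

## 6 Discussion

A small example shows why the arcs should be read as deadlines. Let $T=TC=3$, $UT=DT=1$, and $u(0)=1$. Consider the point of $\Pi_M$ with

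$$u=(\tfrac12,\tfrac12,1),\qquad v=(0,\tfrac12,\tfrac12),\qquad w=(\tfrac12,\tfrac12,0),\qquad x(1,3)=\tfrac12,$$

and all other arcs zero. Every integer point satisfies $x(1,3)+v(2)\le w(1)$, since either term on the left forces a shutdown at time 1, and the generator cannot start at both times 2 and 3. Our point violates this inequality. So it is not an average of integer points, and no construction can reproduce every feasible $x$ exactly.

Lemma 1 handles this point with $N=2$. The first copy shuts down at time 1 with deadline 3 and restarts early, at time 2. The second copy shuts down at time 2 and restarts at time 3. The arc $(1,3)$ is never used, yet the saving it promised is delivered.

The example also shows that $\Pi_M$ can have fractional vertices. These are optimal when all costs are zero, so the strict inequality in the last part of Theorem 2 cannot simply be dropped.

## 7 Conclusions

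For non-negative, non-decreasing startup costs and a given initial state, we have reproved the dominance hierarchy of [7], with both equalities. The equality of 3-bin and STI is the identity (8). The equality of Match and EF follows by running identical copies of a generator and restarting each by its deadline. The proof uses no Fourier–Motzkin elimination, no prior decomposition theorem, and no integrality result for EF or $\Pi$.
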